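# Closing the Duality Gap in Lasserre's Method: A Uniform Bound on the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marshall proved that the two semidefinite programs in Lasserre's method have the same value if one computes modulo the vanishing ideal of the feasible set. We prove this for a canonical ideal contained in the vanishing ideal, and we bound the cost of returning to the original programs. It follows that, for arbitrary polynomial constraints in $n$ variables, the moment bound of order $d$ is at most the sums of squares bound of order $3(n+2)^2(2d)^n$. No compactness, interior point or hypothesis on ideals is needed. For $n\ge2$ and $d\ge1$, no order less than $(2d)^n/2$ has this property.

Lasserre's method [10] attaches two semidefinite programs to a polynomial optimization problem at each order $d$. One searches for a sums of squares certificate, and the other for a linear functional imitating the moments of a measure. Their values agree if the feasible set has an interior point. In general the moment bound can be strictly better, even on a compact set [16, Example 4.9].

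Marshall [11] removed this gap by passing to the quotient by the vanishing ideal of the feasible set. Later results remove it under hypotheses on the associated ideals [12] [17], after adding a ball constraint [6], or after adding generators of a certain radical ideal [1].

Here we make no hypothesis on the constraints and add none. We ask how far the order must be raised before the sums of squares bound reaches the moment bound of order $d$. We show that in the worst case the answer is $(2d)^n$, up to a factor of order $n^2$. The main tools, Chow equations and the Briançon–Skoda theorem, come from work on the effective Nullstellensatz over $\mathbb C$ [3] [9].

In Section 1 we state the results and compare them with earlier ones. In Section 2 we prove closedness and duality modulo an ideal $\mathfrak a_d$. Sections 3 and 4 contain the main part of the work, a degree bound for certifying the elements of $\mathfrak a_d$. In Section 5 we explain how $\mathfrak a_d$ can be found, and in Section 6 we give the lower bounds.

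## 1 Lower Bounds and the Duality Gap

We use the notation of [11]. Let $\mathbb R[\underline x]=\mathbb R[x_1,\dots,x_n]$ with $n\ge1$. Let $S=\{g_1,\dots,g_s\}$ be a finite set of nonzero polynomials, and put $g_0=1$. Write $K_S$ for the set of points of $\mathbb R^n$ where all $g_i$ are nonnegative, and $I(K_S)$ for its vanishing ideal. Define

$$P_d=\{p\in\mathbb R[\underline x]:\deg p\le 2d\},$$

$$M_d=\Big\{\sum_{i=0}^s\sigma_ig_i:\ \sigma_i\text{ a sum of squares},\ \deg(\sigma_ig_i)\le2d\Big\},$$

$$K_d=\{L:P_d\to\mathbb R\ :\ L\text{ linear},\ L(1)=1,\ L(M_d)\ge0\}.$$

The quadratic module generated by $S$ is $M_S=\bigcup_d M_d$. For $f\in P_d$ put

$$f_{(d)}=\sup\{\lambda\in\mathbb R: f-\lambda\in M_d\},\qquad \bar f_{(d)}=\inf\{L(f):L\in K_d\},$$

with $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$. Also put $f^{\rm sos}=\sup_d f_{(d)}$ and $f^*=\inf_{K_S}f$.

Given an ideal $\mathfrak a$, let $f'$, $P'_d$, $M'_d$ denote images in $\mathbb R[\underline x]/\mathfrak a$. Define $K'_d$, $f'_{(d)}$ and $\bar f'_{(d)}$ from these by the same formulas. Then

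$$f_{(d)}\le\bar f_{(d)}\le f^*,\qquad \bar f_{(d)}\le \bar f'_{(d)},\qquad f'_{(d)}\le\bar f'_{(d)}.$$

Our starting point is the following result.

**Theorem 1.1** [11, Theorem 3.1, Corollaries 3.2 and 3.4] *Suppose $\mathfrak a=I(K_S)$ and $\mathfrak a\subseteq M_S$. Then $M'_d$ is closed in $P'_d$, and $\bar f_{(d)}\le\bar f'_{(d)}=f'_{(d)}\le f^{\rm sos}$ for all $f\in P_d$.*

We replace $I(K_S)$ by an ideal determined by $M_d$. Call a prime ideal $\mathfrak p$ of $\mathbb R[\underline x]$ *$d$-convex* if

$$a,b\in M_d,\quad a+b\in\mathfrak p\quad\Longrightarrow\quad a\in\mathfrak p .$$

Let $\mathfrak a_d$ be the intersection of all $d$-convex primes, with $\mathfrak a_d=(1)$ if there are none. The maximal ideal of a point of $K_S$ is $d$-convex, so $\mathfrak a_d\subseteq I(K_S)$.

**Theorem 1.2** *Let $S$ be arbitrary, let $d\ge1$, and take $\mathfrak a=\mathfrak a_d$. Put*

$$m=(n+2)^2(2d)^n,\qquad D=3m.$$

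(1) *$M'_d$ is closed in $P'_d$, and $M'_d=\bigcap_{L\in K'_d}\{u\in P'_d:L(u)\ge0\}$.*

(2) *If $h\in\mathfrak a_d\cap P_d$, then $h+\epsilon\in M_D$ for every real $\epsilon>0$. Also $-h^{2m}\in M_{4dm}$.*

(3) *For every $f\in P_d$,*

$$f_{(d)}\ \le\ \bar f_{(d)}\ \le\ \bar f'_{(d)}\ =\ f'_{(d)}\ \le\ f_{(D)}.$$

*The supremum defining $f'_{(d)}$ is attained if it is finite.*

The order $D$ does not depend on $\epsilon$, on the number of constraints, or on any coefficients. It is within a factor $6(n+2)^2$ of the best possible.

**Theorem 1.3** *For all $n\ge2$ and $d\ge1$ there are $S\subseteq P_d$ and $f\in P_d$ such that $\bar f_{(d)}=f^*=0$, while $f_{(k)}=-\infty$ for $d\le k<(2d)^n/2$.*

Here are some consequences which refer only to the original programs.

**Corollary 1.4** *Let $S$ be arbitrary, $d\ge1$, $f\in P_d$ and $D=3(n+2)^2(2d)^n$.*

(1) *If $f$ lies in the closure of $M_d$, then $f+\epsilon\in M_D$ for all $\epsilon>0$.*

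(2) *If $\bar f_{(d)}=f^*$, then $f_{(D)}=f^*$.*

(3) *If $K_d=\varnothing$, then $-1\in M_D$.*

(4) *If $L(\|\underline x\|^2)\le R$ for all $L\in K_d$, then $R+\epsilon-\|\underline x\|^2\in M_D$ for all $\epsilon>0$.*

**Proof** By Theorem 1.2(3), $f-\lambda\in M_D$ whenever $\lambda<\bar f_{(d)}$. This gives (2). It gives (1) because $\bar f_{(d)}\ge0$ in that case. For (3) and (4) take $f=0$ and $f=-\|\underline x\|^2$. ∎

**Notes 1.5** (1) The closest earlier work is that of Baldi and Mourrain [1, Theorem 3.4, Proposition 3.9]. They describe the duals of the moment relaxations using the ideal $\sqrt{M_S\cap-M_S}$, whose role in closure questions goes back to Scheiderer [15]. They also show that adjoining a graded basis of this ideal removes the gap. For fixed $S$ this approach leads to $\bar f_{(d)}\le f_{(D)}$, with $D$ depending on the degrees of unspecified certificates for that ideal. The new content of Theorem 1.2 is the uniform bound.

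(2) Josz and Henrion [6] prove $f_{(d)}=\bar f_{(d)}$ when $S$ contains a ball constraint. Hence $\bar f_{(d)}\le f_{(d+t)}$ if $M_t$ contains one [1, remark after Theorem 2.6]. This needs compactness, and $t$ depends on $S$. Degree bounds in Putinar's theorem, such as the optimal ones in [19], compare $f_{(k)}$ with $f^*$. They need $M_S$ to be archimedean, and they depend on the data and on the accuracy.

(3) One can also obtain certificates by following a facial reduction one step at a time, as Klep and Schweighofer [7] do for linear matrix inequalities. Done directly, this doubles the exponent at each step, and the obvious bound on the number of steps is $\dim P_d=\binom{n+2d}{n}$. Our proof uses $n+1$ steps, whatever $d$ is.

(4) Theorem 1.2(2) is false for $I(K_S)$ in place of $\mathfrak a_d$, with any $D$. Take the standard example $S=\{x,\,y,\,-1-xy\}$, where $I(K_S)=(1)$. The leading monomials of the four terms $\sigma_ig_i$ have exponents that are distinct modulo 2, so they cannot cancel. Thus $M_S\cap-M_S=\{0\}$, $\mathfrak a_d=(0)$ for all $d$, and $-1\notin M_S$.

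## 2 Closedness and Duality

The argument of [11, Theorem 3.1], which adapts [14, Proposition 2.6], needs only $d$-convexity. The following version covers both $I(K_S)$ and $\mathfrak a_d$.

**Proposition 2.1** *Let $\mathfrak a$ be an intersection of $d$-convex primes. Then $M'_d$ is closed and equals $\bigcap_{L\in K'_d}\{u\in P'_d:L(u)\ge0\}$. For $f\in P_d$ we have $f'_{(d)}=\bar f'_{(d)}$, and the supremum is attained if it is finite.*

**Proof** If $\mathfrak a=(1)$, then $P'_d=\{0\}$, $K'_d=\varnothing$ and both values are $+\infty$. Assume $\mathfrak a\ne(1)$.

Let $Q_i$ be the vector space of polynomials $p$ with $\deg(p^2g_i)\le2d$. Let $E_i$ be a complement of $\{p\in Q_i:pg_i\in\mathfrak a\}$ in $Q_i$, and fix a norm on $E_i$. Then $M'_d$ is the convex cone generated by the compact set

$$\Gamma=\{(p^2g_i)':\ 0\le i\le s,\ p\in E_i,\ \|p\|=1\}.$$

Suppose $0$ lies in the convex hull of $\Gamma$. Then $\sum_j\lambda_jp_j^2g_{i_j}\in\mathfrak a$ for some $\lambda_j>0$ and nonzero $p_j\in E_{i_j}$. Every $d$-convex prime containing $\mathfrak a$ contains $p_1^2g_{i_1}$, and hence $p_1g_{i_1}$. So $p_1g_{i_1}\in\mathfrak a$, contrary to the choice of $E_{i_1}$.

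Thus $M'_d$ is the cone over a compact convex set not containing $0$. It is therefore closed, and some linear functional $L_1$ is positive on $M'_d\setminus\{0\}$. In particular $L_1(1)>0$.

If $u\in P'_d\setminus M'_d$, choose a linear $L_0$ with $L_0(M'_d)\ge0$ and $L_0(u)<0$. For small $\eta>0$, a positive multiple $L$ of $L_0+\eta L_1$ lies in $K'_d$ and has $L(u)<0$. This proves the description of $M'_d$. Applying it to $u=(f-\lambda)'$ with $\lambda>f'_{(d)}$ gives $\bar f'_{(d)}<\lambda$, so the two values agree. Attainment follows from closedness. ∎

## 3 Nilpotent Elements with Degree Bounds

Put $T_k=M_k\cap-M_k$, a vector space. We use three elementary facts.

- If $\deg p\le j$, then $p^2M_k\subseteq M_{k+j}$.
- $P_jT_k\subseteq T_{k+j}$, because $P_j$ is spanned by squares of polynomials of degree at most $j$.
- If $a,b\in M_k$ and $a+b\in T_k$, then $a\in T_k$.

Recall also that nonnegative binary forms and nonnegative polynomials in one variable are sums of squares.

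For integers $e,k\ge1$ define

$$N(e,k)=\{u\in\mathbb R[\underline x]:\ \deg u\le k,\ u^{2e}\in T_{ek}\}.$$

We give three ways of producing elements of these sets. What matters is that each raises $e$ by at most an additive term.

**Lemma 3.1** (1) *$N(e,k)$ is a vector space, and every product of $2e$ of its elements lies in $T_{ek}$.*

(2) *If $u\in N(e,k)$ and $\epsilon>0$, then $u+\epsilon\in M_{ek}$.*

**Proof** (1) The form $2^{2e-1}(X^{2e}+Y^{2e})-(X+Y)^{2e}$ is nonnegative. So for $u,w\in N(e,k)$ there is a sum of squares $\sigma\in M_{ek}$ with $(u+w)^{2e}+\sigma\in T_{ek}$. Hence $u+w\in N(e,k)$. By polarization, $u_1\cdots u_{2e}$ is a linear combination of $2e$-th powers of linear combinations of the $u_i$.

(2) For large $C$ the polynomial $\epsilon+X+CX^{2e}$ is nonnegative. Substitute $u$ for $X$ and add $-Cu^{2e}\in M_{ek}$. ∎

From now on $C$ denotes a positive constant, independent of the point $x$, which may change from line to line.

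**Theorem 3.2** (Briançon–Skoda [2]; see also [18, Section 1]) *Let $U,G_1,\dots,G_p$ be germs of holomorphic functions at $0\in\mathbb C^{n+1}$ with $G_i(0)=0$, and let $l\ge1$. If $|U|\le C\max_i|G_i|^{n+l}$ near $0$, then $U\in(G_1,\dots,G_p)^l$.*

Put $\nu=\lceil n/2\rceil$.

**Lemma 3.3** *Let $w_1,\dots,w_p\in N(e,k)$ and $k'\ge k$. Suppose $u\in\mathbb R[\underline x]$ satisfies*

$$|u(x)|\le C(1+\|x\|)^{k'-k}\max_i|w_i(x)|\qquad\text{for all }x\in\mathbb C^n.$$

*Then $u\in N(e+\nu,k')$.*

**Proof** The estimate forces $\deg u\le k'$. Homogenize by putting $U=x_0^{k'}u(x/x_0)$ and $G_i=x_0^kw_i(x/x_0)$. Then

$$|U|\le C(|x_0|+\|x\|)^{k'-k}\max_i|G_i|\quad\text{on }\mathbb C^{n+1}.$$

Let $e'=e+\nu$. Since $2e'\ge2e+n$ and $G_i(0)=0$, we have $|U^{2e'}|\le C\max_i|G_i|^{n+2e}$ near $0$. Theorem 3.2 gives

$$U^{2e'}=\sum_{|\alpha|=2e}R_\alpha G^\alpha$$

with convergent power series $R_\alpha$. Take the homogeneous part of degree $2e'k'$, take real parts of the coefficients, and set $x_0=1$. We obtain $u^{2e'}=\sum_\alpha r_\alpha w^\alpha$ with $r_\alpha\in P_{e'k'-ek}$. Each $w^\alpha$ lies in $T_{ek}$ by Lemma 3.1(1). Hence $u^{2e'}\in T_{e'k'}$. ∎

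The next lemma allows us to replace a sum of two elements of $M_d$ by one of its summands.

**Lemma 3.4** *Let $q_i=a_i+b_i$ with $a_i,b_i\in M_d$, and let $m_i\ge0$ be integers, $i=1,\dots,p$. Let $u\in\mathbb R[\underline x]$ satisfy $\deg u+2d\sum_im_i\le k$. Then*

$$u\prod_iq_i^{m_i}\in N(e,k)\quad\Longrightarrow\quad u\prod_ia_i^{m_i}\in N(e+1,k).$$

**Proof** We may assume that $u\neq0$ and that all $m_i\ge1$. We first show that, for $q=a+b$ with $a,b\in M_d$,

$$\deg w+2dj\le K,\quad w^2q^{2j}\in T_K\quad\Longrightarrow\quad w^2a^{2j+2}\in T_{K+2d}.\tag{1}$$

The form $\sigma(X,Y)=(X^{2j+1}-Y^{2j+1})/(X-Y)$ is nonnegative, so it is a sum of squares of forms of degree $j$. We have

$$w^2q^{2j+1}=(wa^j)^2\,a+w^2\sigma(q,a)\,b.$$

The left side lies in $T_{K+d}$, and both terms on the right lie in $M_{K+d}$. So $w^2a^{2j+1}\in T_{K+d}$. Multiplying by $a$ proves (1).

Apply (1) for $i=1,\dots,p$ in turn, with $q=q_i$, $j=em_i$, $K=ek+2d(i-1)$ and

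$$w=u^e\prod_{l<i}a_l^{em_l+1}\prod_{l>i}q_l^{em_l}.$$

The result is $u^{2e}\prod_ia_i^{2em_i+2}\in T_{ek+2dp}$. Now multiply by the square of $u\prod_ia_i^{m_i-1}$, a polynomial of degree at most $k-2dp$. This gives $(u\prod_ia_i^{m_i})^{2e+2}\in T_{(e+1)k}$. ∎

## 4 Descent on the Dimension

We will cut down the components of an algebraic cycle repeatedly, each by its own element of $M_d$. Following Kollár [9, Sections 4 and 5], we keep track of a cycle through its Chow equations and work up to integral dependence. Estimating a norm one factor at a time, as in (4) below, is a device from transcendence theory; compare Philippon [13] and Brownawell [3]. The additional difficulty here is that the cutting polynomials are not among the given equations. They are introduced through Lemma 3.4.

We recall some standard facts. Let $\mathfrak p$ be a prime of $\mathbb R[\underline x]$ of dimension $r$, and let $Y\subseteq\mathbb C^n$ be its complex zero set. Let $\deg\mathfrak p$ be the degree of the projective closure of $Y$. All linear maps and linear forms below have real coefficients, and *generic* means outside a proper algebraic subset.

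Call a linear map $\pi:\mathbb C^n\to\mathbb C^r$ *admissible* for $\mathfrak p$ if its kernel contains no point at infinity of $Y$. A generic $\pi$ is admissible. For admissible $\pi$ we have $\|z\|\le C(1+\|\pi z\|)$ on $Y$. Moreover $\mathbb R[\underline x]/\mathfrak p$ is finite, of rank $\deg\mathfrak p$, over $\mathbb R[t_1,\dots,t_r]$, where $t=\pi x$. So for generic $x\in\mathbb C^n$ the fibre

$$Y_x=\{z\in Y:\pi z=\pi x\}$$

has exactly $\deg\mathfrak p$ points, and each satisfies $\|z\|\le C(1+\|x\|)$. It follows that for $p\in P_d$,

$$|p(x)-p(z)|\le C(1+\|x\|)^{2d-1}\|x-z\|\qquad(z\in Y_x).\tag{2}$$

If $p(x,z,X)$ is a real polynomial, then $\prod_{z\in Y_x}p(x,z,X)$ is a real polynomial in $x$ and $X$. Indeed, it is the norm of an element integral over $\mathbb R[t,x,X]$, evaluated at $t=\pi x$.

A *cycle of dimension $r$* is a formal sum $Z=\sum_i[\mathfrak p_i]$ of finitely many primes of dimension $r$. Repetitions and the empty sum are allowed. Put $\deg Z=\sum_i\deg\mathfrak p_i$. Call $\pi$ admissible for $Z$ if it is admissible for every $\mathfrak p_i$. In that case let $Z_x$ be the union of the fibres $Y_{i,x}$, counted with repetition. For a linear form $\ell$ define the *Chow equation*

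$$F_Z^{\pi,\ell}(x)=\prod_{z\in Z_x}\ell(x-z).$$

This is a real polynomial in $x$ of degree at most $\deg Z$, and its coefficients are polynomials in $\ell$.

If $r\ge1$ and $a\notin\mathfrak p$, let $\mathfrak p\cdot a$ be the divisor of $a$ on $\operatorname{Spec}\mathbb R[\underline x]/\mathfrak p$. It is a cycle of dimension $r-1$, and Bézout's theorem gives $\deg(\mathfrak p\cdot a)\le\deg a\cdot\deg\mathfrak p$.

**Lemma 4.1** (1) *If $\pi$ is admissible for $Z$, there is a finite set $\Lambda$ of linear forms such that, for generic $x$,*

$$\prod_{z\in Z_x}\|x-z\|\le C\max_{\ell\in\Lambda}|F_Z^{\pi,\ell}(x)|.$$

(2) *Let $\mathfrak p$ have dimension $r\ge1$ and let $a\notin\mathfrak p$. Suppose $\pi=(\pi',\ell)$ is admissible for $\mathfrak p$, and $\pi':\mathbb C^n\to\mathbb C^{r-1}$ is admissible for $\mathfrak p\cdot a$. Then $\prod_{z\in Y_x}a(z)$ is a nonzero constant multiple of $F_{\mathfrak p\cdot a}^{\pi',\ell}(x)$.*

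**Proof** (1) Let $\Lambda$ consist of $n(\deg Z+1)$ linear forms, any $n$ of which are independent. There is $\eta>0$ such that, for each $y\in\mathbb C^n$, at most $n-1$ of them satisfy $|\ell(y)|<\eta\|y\|$. So for each generic $x$, some $\ell\in\Lambda$ satisfies $|\ell(x-z)|\ge\eta\|x-z\|$ for all $z\in Z_x$.

(2) Both expressions are polynomials in $t=\pi x$, and we compare their divisors. Put $A=\mathbb R[t_1,\dots,t_r]$. The first expression is the norm of $a$. By [4, Proposition 1.4(b)] its divisor is the push-forward $\pi_*(\mathfrak p\cdot a)$.

Let $\mathfrak q$ occur in $\mathfrak p\cdot a$, with residue field $\kappa(\mathfrak q)$. By definition $\pi_*[\mathfrak q]=j\,[\mathfrak q\cap A]$, where $j=[\kappa(\mathfrak q):\kappa(\mathfrak q\cap A)]$. The prime $\mathfrak q\cap A$ is generated by the minimal polynomial of $\ell\in\kappa(\mathfrak q)$ over $\mathbb R(t_1,\dots,t_{r-1})$, written in the variable $t_r$. The $j$-th power of this polynomial is the characteristic polynomial of $\ell$, which is $F^{\pi',\ell}_{[\mathfrak q]}$. Summing over $\mathfrak q$ shows that the two divisors agree. ∎

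For $c\ge0$ put

$$e_c=1+c(\nu+1),\qquad k_c=(2d)^c.$$

**Proposition 4.2** *Let $0\ne h\in\mathfrak a_d\cap P_d$.*

(1) *For each $c=0,\dots,n$ there are a cycle $Z$ of dimension $n-c$ and an integer $\beta\ge0$ such that $2d\beta+\deg Z\le k_c$ and*

$$h^\beta F_Z^{\pi,\ell}\in N(e_c,k_c)\quad\text{for generic }\pi\text{ and all }\ell.$$

(2) *$h^\beta\in N(e_{n+1},k_{n+1})$ for some integer $\beta$ with $0\le\beta\le k_n$.*

**Proof** For $c=0$ take $Z=[(0)]$ and $\beta=0$. Then $Z_x=\{x\}$ and $F_Z^{\pi,\ell}=0$.

Suppose $Z=\sum_i[\mathfrak p_i]$ and $\beta$ have been found for some $c\le n$. Write $\delta_i=\deg\mathfrak p_i$ and $\delta=\deg Z$, and put

$$I=\{i:h\notin\mathfrak p_i\},\qquad\beta'=\beta+\sum_{i\notin I}\delta_i.$$

Then

$$2d\beta'+2d\sum_{i\in I}\delta_i=2d(\beta+\delta)\le k_{c+1},\qquad(2d-1)\delta\le k_{c+1}-k_c.\tag{3}$$

For $i\in I$ the prime $\mathfrak p_i$ is not $d$-convex, because $h\in\mathfrak a_d$. Choose $a_i,b_i\in M_d$ with

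$$q_i=a_i+b_i\in\mathfrak p_i,\qquad a_i\notin\mathfrak p_i.$$

Fix a generic $\pi$. For $i\in I$ define real polynomials $\gamma_{ij}$ by

$$\prod_{z\in Y_{i,x}}\big(X+a_i(z)-a_i(x)\big)=\sum_{j=0}^{\delta_i}\gamma_{ij}(x)X^{\delta_i-j}.$$

Since $|\gamma_{ij}(x)|\le C(1+\|x\|)^{2dj}$, we have $\deg\gamma_{ij}\le2dj$. Because $q_i$ vanishes on $Y_i$, for generic $x$ we can write

$$\gamma_{ij}(x)q_i(x)^{\delta_i-j}=\sum_{\substack{J\subseteq Y_{i,x}\\|J|=j}}\ \prod_{z\in J}\big(a_i(z)-a_i(x)\big)\prod_{z\in Y_{i,x}\setminus J}\big(q_i(x)-q_i(z)\big).$$

Applying (2) to each factor gives

$$|\gamma_{ij}(x)q_i(x)^{\delta_i-j}|\le C(1+\|x\|)^{(2d-1)\delta_i}\prod_{z\in Y_{i,x}}\|x-z\|.\tag{4}$$

For $i\notin I$ the polynomial $h$ vanishes on $Y_i$. So by (2), $|h(x)|^{\delta_i}$ is bounded by the right side of (4) for that $i$.

For each tuple $\mathbf j=(j_i)_{i\in I}$ with $0\le j_i\le\delta_i$, put

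$$u_{\mathbf j}=h^{\beta'}\prod_{i\in I}\gamma_{ij_i}.$$

Multiply the preceding estimates over all $i$, and use (3) and Lemma 4.1(1). We obtain

$$\Big|u_{\mathbf j}\prod_{i\in I}q_i^{\delta_i-j_i}\Big|\le C(1+\|x\|)^{k_{c+1}-k_c}\max_{\ell\in\Lambda}\big|h^\beta F_Z^{\pi,\ell}\big|.$$

This holds for generic $x$, and hence on all of $\mathbb C^n$ by continuity. By the induction hypothesis and Lemma 3.3,

$$u_{\mathbf j}\prod_{i\in I}q_i^{\delta_i-j_i}\in N(e_c+\nu,k_{c+1}).$$

By (3) we have $\deg u_{\mathbf j}+2d\sum_{i\in I}(\delta_i-j_i)\le k_{c+1}$. So Lemma 3.4 applies and gives

$$u_{\mathbf j}\prod_{i\in I}a_i^{\delta_i-j_i}\in N(e_{c+1},k_{c+1}).$$

Sum over $\mathbf j$, using Lemma 3.1(1). By the definition of the $\gamma_{ij}$, with $X=a_i(x)$, the result is

$$h^{\beta'}\prod_{i\in I}\ \prod_{z\in Y_{i,x}}a_i(z)\ \in\ N(e_{c+1},k_{c+1}).\tag{5}$$

Suppose $c<n$, and put $Z'=\sum_{i\in I}\mathfrak p_i\cdot a_i$. This cycle does not depend on $\pi$. Bézout's theorem and (3) give $2d\beta'+\deg Z'\le k_{c+1}$. By (5) and Lemma 4.1(2),

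$$h^{\beta'}F_{Z'}^{\pi',\ell}\in N(e_{c+1},k_{c+1})$$

for generic $\pi=(\pi',\ell)$. Thus for generic $\pi'$ the membership holds on a Zariski dense set of forms $\ell$. The left side depends polynomially on $\ell$, and the right side is a vector space. So the membership holds for all $\ell$. This proves part (1).

If $c=n$, the double product in (5) is a nonzero constant. Since $\beta'\le k_n$ by (3), part (2) follows. ∎

Proposition 4.2(2) and Lemma 3.1(2) already give a certificate for $h+\epsilon$ of order $e_{n+1}(2d)^{n+1}$. To save the last factor $2d$, we treat the zero-dimensional cycle by interpolation.

**Proof of Theorem 1.2** Part (1) is contained in Proposition 2.1.

For part (2) we may assume $h\ne0$. Note that $e_{n+1}\le1+(n+1)(n+3)/2\le(n+2)^2$. So Proposition 4.2(2) gives $-h^{2j}\in M_{2dm}$ for some $j\le m$. Multiplying by $(h^{m-j})^2$ gives $-h^{2m}\in M_{4dm}$.

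We turn to $h+\epsilon$. Take $Z$ and $\beta$ from Proposition 4.2(1) with $c=n$. Write $k=(2d)^n$ and $\delta=\deg Z$, so that $2d\beta+\delta\le k$. Put

$$e=e_n+\nu=(n+1)(\nu+1).$$

Then $5ek\le\frac52(n+1)(n+3)k\le D$.

Write $Z=\sum\mu_{\mathfrak m}[\mathfrak m]$ with distinct maximal ideals $\mathfrak m$, and put $\mathfrak q=\bigcap\mathfrak m^{\mu_{\mathfrak m}}$. (If $Z$ is empty, $\mathfrak q=(1)$.) Give each complex zero $z$ of $\mathfrak m$ the multiplicity $\mu(z)=\mu_{\mathfrak m}$. Then $\sum_z\mu(z)=\delta$, and $\mathfrak q$ consists of the real polynomials vanishing to order at least $\mu(z)$ at each $z$.

Every class modulo $\mathfrak q$ has a representative of degree at most $\delta$. To see this, take a linear form $\ell$ separating the points $z$. The required jets are realized by a sum

$$\sum_zr_z(x)\prod_{z'\ne z}\ell(x-z')^{\mu(z')},\qquad r_z\in\mathbb C[\underline x],\quad \deg r_z<\mu(z),$$

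and we take its real part.

Fix $\lambda>0$ and let $w=\lambda h^{\beta+1}$. We claim that there are a polynomial $p$ of degree at most $\delta$ and an element $b\in M_{\delta+d}$ such that

$$v:=-(wp^2+2p+w+wb)\in\mathfrak q.\tag{6}$$

We work in each factor $\mathbb R[\underline x]/\mathfrak m^{\mu_{\mathfrak m}}$ of $\mathbb R[\underline x]/\mathfrak q$.

- Suppose $h\in\mathfrak m$. Then $wX^2+2X+w$ has the simple root $0$ modulo $\mathfrak m$, so it has a root in the factor by Hensel's lemma. We prescribe this root for $p$, and the value $0$ for $b$.
- Suppose $h\notin\mathfrak m$. We prescribe $p=0$ and $b=-1$.

Interpolation provides $p$. To construct $b$, let $\mathfrak m$ be of the second kind, so that it is not $d$-convex. If its residue field is $\mathbb R$, some $a_{\mathfrak m}\in M_d$ must therefore be negative at the corresponding point. If its residue field is $\mathbb C$, put $a_{\mathfrak m}=1$. In both cases $-1/a_{\mathfrak m}$ has a square root in the factor, again by Hensel's lemma. Let $s_{\mathfrak m}$, of degree at most $\delta$, represent this root in that factor and $0$ in all the others. Then $b=\sum s_{\mathfrak m}^2a_{\mathfrak m}$ lies in $M_{\delta+d}$ and has the prescribed values. This proves (6).

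By the definition of $v$,

$$2-w^2=(1+wp)^2+w^2b+(1+wv).\tag{7}$$

Since $\deg w+\delta\le k+2d$, the first two terms on the right lie in $M_{k+3d}\subseteq M_D$.

For the third term, write $wv=h^\beta u$ with $u=\lambda hv\in\mathfrak q$. We have

$$\deg u\le2d\beta+2\delta+6d\le\delta+4k.$$

The quotient $|u(x)|/\prod_z\|x-z\|^{\mu(z)}$ is bounded near each $z$, and is $O(\|x\|^{4k})$ at infinity. By Lemma 4.1(1), with $\pi$ the map to $\mathbb C^0$, it follows that

$$|wv|\le C(1+\|x\|)^{4k}\max_{\ell\in\Lambda}\big|h^\beta F_Z^{\pi,\ell}\big|\quad\text{on }\mathbb C^n.$$

Lemma 3.3 gives $wv\in N(e,5k)$, and Lemma 3.1(2) gives $1+wv\in M_{5ek}\subseteq M_D$. So (7) shows that

$$2-\lambda^2h^{2\beta+2}\in M_D\qquad\text{for every }\lambda>0.$$

Given $\epsilon>0$, choose $\lambda$ so large that $\frac\epsilon2+X+\frac\epsilon4\lambda^2X^{2\beta+2}$ is nonnegative on $\mathbb R$. Then

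$$h+\epsilon=\Big(\frac\epsilon2+h+\frac\epsilon4\lambda^2h^{2\beta+2}\Big)+\frac\epsilon4\big(2-\lambda^2h^{2\beta+2}\big).$$

The first summand is a sum of squares of polynomials of degree at most $k+2d$. Hence $h+\epsilon\in M_D$, which completes part (2).

For part (3), Proposition 2.1 leaves only $f'_{(d)}\le f_{(D)}$ to be proved. If $(f-\lambda)'\in M'_d$, then $f-\lambda=a+h$ with $a\in M_d$ and $h\in\mathfrak a_d\cap P_d$. By part (2), $f-\lambda+\epsilon\in M_D$ for all $\epsilon>0$. So $\lambda\le f_{(D)}$. ∎

## 5 Computation of $\mathfrak a_d$

Corollary 1.4 can be used without knowing $\mathfrak a_d$. To compute the common value $f'_{(d)}=\bar f'_{(d)}$ by the programs of [11, Section 4], one needs the ideal itself.

**Proposition 5.1** (1) *$\mathfrak a_d$ is the intersection of finitely many $d$-convex primes $\mathfrak p_j$ satisfying*

$$\sum_j(2d)^{\dim\mathfrak p_j}\deg\mathfrak p_j\le(2d)^n.$$

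(2) *$\mathfrak a_d\subseteq\mathfrak a_{d+1}$ for all $d$, and $\mathfrak a_d=\sqrt{M_S\cap-M_S}$ for all large $d$.*

**Proof** (1) Begin with the list consisting of the prime $(0)$. In each round, treat every prime $\mathfrak p$ on the list that is not $d$-convex as follows. Choose $a,b\in M_d$ with $a+b\in\mathfrak p$ and $a\notin\mathfrak p$, and replace $\mathfrak p$ by the minimal primes over $\mathfrak p+(a)$.

A $d$-convex prime containing $\mathfrak p$ also contains $a$. So at every stage, each $d$-convex prime contains a member of the list. By Bézout's theorem the displayed sum never increases. Dimensions drop at each replacement, so after $n+1$ rounds all members of the list are $d$-convex.

(2) A $(d+1)$-convex prime is $d$-convex, and every $d$-convex prime contains $T_d$. So the radical ideals $\mathfrak a_d$ increase, and their union contains $\sqrt{M_S\cap-M_S}$. Any element of the union lies in some $\mathfrak a_d\cap P_d$, so Theorem 1.2(2) gives the reverse inclusion. The chain stabilizes because $\mathbb R[\underline x]$ is noetherian. ∎

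The test needed in each round is a semidefinite feasibility problem. Form the spaces $E_i$ of Proposition 2.1 with $\mathfrak p$ in place of $\mathfrak a$. Then $\mathfrak p$ fails to be $d$-convex exactly when there are positive semidefinite Gram matrices on the $E_i$, of total trace $1$, such that $\sum\sigma_ig_i\in\mathfrak p$. Any nonzero term $p^2g_i$ of such a sum, with $p\in E_i$, can serve as $a$.

## 6 Sharpness of the Bounds

We use versions with inequalities of the Masser–Philippon systems, which give lower bounds in the effective Nullstellensatz [3] [8]. Grigoriev and Vorobjov [5] used a quadratic system of this kind to prove exponential lower bounds for Positivstellensatz refutations. The point to check here is that the moment program already succeeds at order $d$.

**Proof of Theorem 1.3** Name the variables $x_1,\dots,x_{n-1},y$. Let $S$ consist of

$$g_1=-x_1^{2d},\qquad g_i=x_{i-1}y^{2d-1}-x_i^{2d}\quad(2\le i\le n-1).$$

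Put $w=x_{n-1}y^{2d-1}$ and $f=-w$. Then $K_S$ is the $y$-axis, so $f^*=0$ and $K_d\neq\varnothing$.

Let $L\in K_d$. For each $\eta>0$, the binary forms $\eta y^{2d}\pm x_iy^{2d-1}+Cx_i^{2d}$ are sums of squares when $C$ is large. So $L(x_i^{2d})=0$ implies $L(x_iy^{2d-1})=0$. Using $L(g_1)\ge0,\ L(g_2)\ge0,\dots$ in turn, we find that $L(x_i^{2d})=0$ for every $i$. Thus $L(w)=0$, and $\bar f_{(d)}=0$.

For $t\ge1$ and $0<\rho\le1$ consider the point

$$y=t,\qquad x_i=t\,\rho^{(2d)^{n-1-i}}\quad(1\le i\le n-1).$$

Its coordinates lie in $(0,t]$. At this point $w=t^{2d}\rho$, $g_1=-t^{2d}\rho^{(2d)^{n-1}}$, and $g_i=0$ for $i\ge2$. Hence every $p\in M_k$ satisfies

$$p\ \ge\ -C\,t^{2k}\rho^{(2d)^{n-1}}\tag{8}$$

there, with $C$ independent of $t$ and $\rho$.

Suppose $f-\lambda\in M_k$ and $2k<(2d)^n$. Fix $\alpha>0$, put $\rho=\alpha t^{-2d}$, and let $t\to\infty$. The right side of (8) tends to $0$, so $-\alpha-\lambda\ge0$. This is false for large $\alpha$. Hence $f_{(k)}=-\infty$. ∎

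**Examples 6.1** In (1) and (2), $n\ge2$ and $S,w$ are as in the preceding proof. If a constraint is added to $S$, then (8) remains valid at those of the above points where that constraint vanishes.

(1) Add the constraint $w-1$. Then $K_d=\varnothing$, because $L(w)=0$ is forced. Taking $\rho=t^{-2d}$ in (8) shows that $-1\notin M_k$ for $k<(2d)^n/2$. So Corollary 1.4(3) is also optimal up to the factor $6(n+2)^2$.

(2) Let $d\ge2$, add the constraint $w-y^2$, and take $f=-y^2$. Then $K_S=\{0\}$ and $\bar f_{(d)}=f^*=0$. A $d$-convex prime contains $x_1,\dots,x_{n-1},y$ in turn, so $1-\|\underline x\|^2\in M_S$ by Theorem 1.2(2). Taking $\rho=t^{2-2d}$ in (8) shows that

$$f_{(k)}=-\infty\qquad\text{for }d\le k\le(d-1)(2d)^{n-1}.$$

Thus an order greater than $(2d)^n/4$ can be needed even when $M_S$ is archimedean and $K_S$ is a single point.

(3) Let $n\ge1$ and $S=\{-x_1^{2d},\ x_1-x_2^{2d},\ \dots,\ x_{n-1}-x_n^{2d}\}$. A $d$-convex prime contains $x_1,\dots,x_n$ in turn, so $x_n\in\mathfrak a_d$. If $-x_n^{2j}\in M_S$, substituting $x_i=t^{(2d)^{n-i}}$ gives $t^{2j}\le Ct^{(2d)^n}$ for small $t>0$. Hence $j\ge(2d)^n/2$. So the exponent $m$ in Theorem 1.2(2) is optimal up to the factor $2(n+2)^2$.

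**Conclusions 6.2** (1) Let $D(n,d)$ be the least $k\ge d$ such that $\bar f_{(d)}\le f_{(k)}$ for all $S$ and all $f\in P_d$. Then

$$\tfrac12(2d)^n\ \le\ D(n,d)\ \le\ 3(n+2)^2(2d)^n$$

for all $n,d\ge1$, the lower bound being trivial when $n=1$. In particular, for each fixed $n$, $D(n,d)$ has exact order of growth $d^n$.

(2) The factor $(n+2)^2$ comes from $n+1$ rounds of the Briançon–Skoda theorem. We do not know whether it can be replaced by an absolute constant.
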